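# The Exact Error Exponent of Blind Radio Map Construction in Massive MIMO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A massive multiple-input multiple-output (MIMO) network observes a long stream of beam powers from a moving user, but not where they were measured. Existing guarantees for blind radio mapping treat a user at constant velocity in a known parametric propagation model. This paper determines the best achievable accuracy when the trajectory is Gauss–Markov with unknown parameters, and each of the $M$ beams has an unknown nonparametric trend and its own spatially correlated shadowing. For $T$ samples on a wrap-around area, at any fixed signal-to-noise ratio (SNR), the minimum mean squared error (MSE) of the map is
$$\exp\Big\{-(1+o(1))\sqrt{\log T\cdot\log\big(M/\sqrt{\log T}\big)}\Big\}$$
whenever $\sqrt{\log T}\ll M\le T^{o(1)}$. The formula is unchanged if every sample carries a GPS label with an independent Gaussian error. Thus, additional beams improve the exponent and such labels do not. The blind map also recovers the random trajectory with mean error $O(\log M/M)$.

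**Index Terms**—Radio map, massive MIMO, blind estimation, correlated shadowing, trajectory recovery, error exponent.

## I. Introduction

A radio map assigns channel statistics to each location, and the expensive part of building one is labeling the measurements with locations. Channel charting [1] avoids the labels, but its latent coordinates need not be geographic. Xing and Chen [2] instead fitted a propagation model and a Gauss–Markov mobility model jointly, and obtained geographic maps from unlabeled 5G data. Their Cramér–Rao bounds, and those of the follow-up work [3], concern a constant-velocity trajectory with the propagation model held known. They do not bound the error of the map.

Error bounds for maps have been derived when the locations are known [4], [5]. The works [6], [7] studied mapping with uncertain locations. In statistics, Gaussian errors in the covariates lead to logarithmic rates for a scalar response [8], [9]. Recovery of a function along a hidden process was studied in [10], [11], and the work [12] introduced latent variable models with many Gaussian process outputs. For finite Gaussian mixtures, high dimension is known to help [13]–[16]. To our knowledge, none of these works determines how the number of outputs trades against the number of samples for a rough map on a continuum.

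This paper addresses two questions: *(i) How accurately can an unknown shadowed radio map be learned from an unlabeled random trajectory?* and *(ii) How much would GPS labels improve that accuracy?*

The contributions are as follows:

- We determine the error exponent of blind construction, including its constant. When $\log\log T\ll\log M\ll\log T$, it equals $(1+o(1))\sqrt{\log T\log M}$.
- We prove the converse for an estimator that has noisy GPS labels and knows all model parameters. For a fixed number of beams, the error cannot decay faster than a power of $\log T$.
- We construct a blind estimator that attains the exponent and knows only the noise variance. It also recovers the trajectory, with vanishing error at any SNR.

Section II gives the model. Section III states the limits, Section IV describes the estimator, and Section V concludes. The proofs are in the appendices.

## II. System Model

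The area is the wrap-around square $\mathbb A=\mathbb R^2/\mathbb Z^2$ with maximum-norm distance $d$. Its isometry group $\mathcal I$ consists of translations composed with the eight symmetries of the square. We write $|\cdot|$ for the Euclidean norm. Logarithms are natural, and
$$L=\log T,\qquad Q=ML.$$

### A. Propagation and Measurement Models

Let $M$ count the beams of all base stations. The radio map, in dB, is
$$f(x)=\bar f(x)+(S_1(x),\dots,S_M(x)).$$
The shadowing fields $S_m$ are independent copies of a centered stationary Gaussian field. The Fourier coefficients of its covariance lie between two positive multiples of $(1+|k|)^{-3}$, $k\in\mathbb Z^2$. The periodized exponential covariance of Gudmundson [17] has this property.

Let $\mathcal H$ be the class of continuous maps $g:\mathbb A\to\mathbb R^M$ with
$$|g(x)|\le Q,\qquad |g(x)-g(x')|\le Q\sqrt{\max\{d(x,x'),1/T\}}.$$
The trend $\bar f$ is any deterministic map with $2\bar f\in\mathcal H$. For large $T$, this covers all uniformly bounded and uniformly Lipschitz path loss and beam patterns. No base station locations or line-of-sight conditions are needed.

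The network observes
$$y_t=f(x_t)+\sigma\xi_t,\qquad t=1,\dots,T,$$
where the $\xi_t\sim\mathcal N(0,\mathbf I_M)$ are independent and $\sigma>0$ is known.

### B. Mobility Model

As in [2], the user follows the Gauss–Markov model
$$x_t=x_{t-1}+\delta v_t \pmod 1,\qquad v_t=\gamma v_{t-1}+(1-\gamma)\bar v+\sqrt{1-\gamma^2}\,\epsilon_t .$$
Here $\delta>0$, $0\le\gamma<1$, and the $\epsilon_t\sim\mathcal N(0,\sigma_v^2\mathbf I_2)$ are independent with $\sigma_v>0$. The velocity is stationary and $x_1$ is uniform. The initial position, velocity, shadowing and noise are mutually independent.

### C. A Bayesian Formulation

A *blind* estimator uses only $(y_t)$. A *GPS-aided* estimator also sees each $x_t$ with an independent $\mathcal N(0,\sigma_g^2\mathbf I_2)$ error, modulo 1, where $\sigma_g>0$. Since blind data do not fix a coordinate frame, we define
$$\mathrm{MSE}(\hat f)=\mathbb E\min_{\phi\in\mathcal I}\frac1M\int_{\mathbb A}|\hat f(\phi x)-f(x)|^2dx .$$

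We let $T\to\infty$. The shadowing covariance, noise levels and mobility parameters stay fixed. Constants may depend on them and on an accuracy parameter $\varepsilon$, but not on $T$, $M$ or $\bar f$. The main regime is
$$\Lambda:=\log(M/\sqrt L)\to\infty,\qquad \log M=o(L). \tag{1}$$
In this regime, put
$$E=\sqrt{L\Lambda},\qquad K=2\sqrt{L/\Lambda},\qquad \beta=\lfloor e^{\Lambda/2}/\Lambda\rfloor,\qquad\lambda=\sqrt\beta .$$
Then $K\to\infty$, $M/E\to\infty$, and
$$\begin{gathered}Q=e^{o(E)},\qquad \beta^K=e^{(1-o(1))E}\le e^E,\qquad\lambda^{K^2}=T^{1+o(1)},\\ Q^{O(K)}e^{O(K^2)}e^{O(E)}=T^{o(1)}.\end{gathered}\tag{2}$$

## III. Fundamental Limits

### A. Construction with GPS Labels

**Theorem 1.** *Consider any GPS-aided estimator, which may know $\bar f$ and all model parameters. In regime (1),*
$$\mathrm{MSE}(\hat f)\ge e^{-(1+o(1))E}.$$
*If instead $M$ is fixed, then $\mathrm{MSE}(\hat f)\ge c\,(\log T)^{-M/2-7}$ for large $T$.*

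*Proof.* See Appendix B. ∎

With exact labels, averaging over cells of side $T^{-1/3}$ gives an error $T^{-1/3+o(1)}$. Theorem 1 shows that any fixed Gaussian label error rules out polynomial rates when $M=T^{o(1)}$.

### B. Construction without Labels

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. In regime (1), there is a blind estimator, depending only on $T,M,\sigma,\varepsilon$, such that with probability $1-O(e^{-E})$,*
$$\min_{\phi\in\mathcal I}\sup_x|\hat f(\phi x)-f(x)|^2\le e^{-(1-\varepsilon-o(1))E}.$$
*Moreover, $\mathrm{MSE}(\hat f)\le e^{-(1-\varepsilon-o(1))E}$, uniformly in $\bar f$.*

*Proof.* See Appendix F. ∎

Since $\varepsilon$ is arbitrary, the two theorems give, for blind and GPS-aided estimators alike,
$$\boxed{\;-\log\inf_{\hat f}\sup_{\bar f}\mathrm{MSE}(\hat f)=(1+o(1))\sqrt{\log T\cdot\log\frac{M}{\sqrt{\log T}}}\;}$$

The formula has the following interpretation. Raising the degree of a polynomial in the beam powers by one multiplies its number of coefficients by about $\beta^2$. This pays for refining the spatial resolution by a factor $\beta$. Shadowing varies by about $\beta^{-i/2}$ over a distance $\beta^{-i}$. A feature at depth $I$ therefore enters the moments with amplitude $\prod_{i\le I}\beta^{-i/2}\approx\beta^{-I^2/4}$. This meets the sampling error $T^{-1/2}$ at $I=K$, where the unresolved shadowing has variance $\beta^{-K}\approx e^{-E}$.

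### C. Trajectory Recovery

**Theorem 3.** *Let $\hat f$ be the estimator of Theorem 2, and let $\hat x_t$ minimize $|y_t-\hat f(x)|$. In regime (1),*
$$\mathbb E\min_{\phi\in\mathcal I}\frac1T\sum_{t=1}^Td(\hat x_t,\phi x_t)=O\Big(\frac{\log M}{M}\Big).$$

*Proof.* See Appendix F. ∎

For a Lipschitz trend, moving the user by $r$ changes the law of $y_t$ by a mean divergence of order $Mr$. Thus $1/M$ is the natural localization scale even for a known map. The map resolution $e^{-E}$ is smaller than every fixed power of $1/M$. Accordingly, the estimator below constructs the map without first localizing the samples.

## IV. Algorithm Design

The estimator matches moments over a class of maps on which the moments can be stably inverted. Fix $\varepsilon$, and choose $a\in(0,0.04)$ with
$$2a+3a^2+4a\log(1/a)\le\varepsilon/8. \tag{3}$$
Set
$$\eta=a^4/3,\qquad I_1=\lfloor(1-\varepsilon)K\rfloor,\qquad h=\beta^{-I_1},\qquad \tau=T^{-1/2+\varepsilon/8}.$$

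### A. Peak Polynomials

Write $\|w\|_1$ for the sum of the absolute coefficients of a polynomial. Let $\mathcal G$ consist of the maps $g\in\mathcal H$ with the following two properties.

**(G1)** For all $x,x'$, we have $d(x,x')\le|g(x)-g(x')|^2+h$.

**(G2)** For each $1\le I\le I_1$ and each $x_0$ in the grid $\beta^{-I}\mathbb Z^2/\mathbb Z^2$, there is a polynomial $w$ on $\mathbb R^M$ of degree at most $2K$ such that
$$\begin{aligned}&\textstyle\int w(g(x))\,dx=1,\qquad \|w\|_1\le T^{1/2-\varepsilon/2},\\ &|w(g(x))|\le T^{-\eta}\quad\text{if } d(x,x_0)\ge\beta^{-I},\\ &w(y)\ge-T^{-\eta}\qquad\ \text{if } \operatorname{dist}(y,g(\mathbb A))\le Q^2\beta^{-(I-1)/2}.\end{aligned}$$

Thus $w$ selects one small cell, and is almost nonnegative on a tube around the image of $g$.

**Proposition 1 (Typicality).** *In regime (1), $\mathbb P(f\notin\mathcal G)=O(e^{-E})$.*

*Proof.* See Appendix C. ∎

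This is the main step. Obtaining nonnegativity by squaring a peak polynomial would square its norm and lose a factor $\sqrt2$ in the exponent. We instead multiply the polynomial by its own low-degree Taylor expansion.

### B. Labels from Mobility

At a long lag, only the slowest Fourier modes of the position remain predictable, as in diffusion maps [18]. Define
$$e(x)=(\cos2\pi x^{(1)},\sin2\pi x^{(1)},\cos2\pi x^{(2)},\sin2\pi x^{(2)})^{\mathsf T},$$
$$s=\lceil\sqrt{EL}\rceil,\qquad z_t=y_{t+s}-y_{t+2s},\qquad u_f(x)=\mathbb E[z_t\mid x_t=x,f].$$
Let $\mathcal U$ be the class of measurable $u:\mathbb A\to\mathbb R^M$ satisfying
$$\sup_x|u(x)-\theta Ae(x)|\le\theta h$$
for some $\theta\in[T^{-\varepsilon/8},1]$ and some $A\in\mathbb R^{M\times4}$ with singular values in $[1,4Q]$.

For multi-indices $|\alpha|\le2K+2$, let $\mathrm{He}_\alpha(y)=\mathbb E(y+\mathrm i\sigma\xi)^\alpha$, with $\xi$ standard Gaussian. These Hermite polynomials remove the noise from the moments, as in [19]. Put
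$$\mu_\alpha(g,u)=\int g(x)^\alpha\,(1,u(x))\,dx,\qquad \hat\mu_\alpha=\frac1{T-2s}\sum_{t=1}^{T-2s}\mathrm{He}_\alpha(y_t)\,(1,z_t),$$
and use the norm $\|\mu\|=\max_\alpha|\mu_\alpha|$.

**Proposition 2 (Feasibility).** *In regime (1), with probability $1-O(e^{-E})$, we have $u_f\in\mathcal U$ and $\|\hat\mu-\mu(f,u_f)\|\le\tau/2$.*

*Proof.* See Appendix D. ∎

### C. Moment Matching

**Algorithm 1.** Fix a countable list in $\mathcal G\times\mathcal U$ whose moment vectors are dense among those of $\mathcal G\times\mathcal U$.

1. Compute $\hat\mu$.
2. Return the first pair $(\hat f,\hat u)$ in the list with $\|\mu(\hat f,\hat u)-\hat\mu\|\le\tau$. If there is none, set $\hat f=0$.

**Proposition 3 (Stability).** *For large $T$ in regime (1), let $(f,u),(g,u')\in\mathcal G\times\mathcal U$ satisfy $\|\mu(f,u)-\mu(g,u')\|\le2\tau$. Then there is $\phi\in\mathcal I$ with*
$$\sup_x|g(\phi x)-f(x)|\le Q^3\sqrt h .$$

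*Proof.* See Appendix E. ∎

## V. Conclusion

Under correlated shadowing and Gauss–Markov mobility, unlabeled beam powers determine the radio map and the trajectory up to an isometry, at any SNR. The optimal error exponent is essentially the geometric mean of $\log T$ and $\log M$, and Gaussian GPS labels do not increase it.

The result is asymptotic. It assumes a wrap-around area, a known noise variance, and an independent shadowing component in every beam. No efficient implementation of Algorithm 1 is claimed. For fixed $M$, only the converse is proved.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *For $M\le T$ and large $T$:*

1. *$\mathbb P(f\notin\mathcal H)\le T^{-20}$ and $\mathbb E[\|f\|_\infty^2\mathbf 1_{f\notin\mathcal H}]\le T^{-2}$.*
2. *For $r\le1/2$, $\operatorname{Var}(S_m(x_0)\mid S_m(x):d(x,x_0)\ge r)\ge cr$.*
3. *In regime (1), with probability $1-O(e^{-E})$, we have $|f(x)-f(x')|^2\ge cM\,d(x,x')$ whenever $d(x,x')\ge e^{-E}$.*

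*Proof.* 1) The spectrum gives $\mathbb E(S_m(x)-S_m(x'))^2\le Cd(x,x')$. Hence $S_m$, and its increments divided by $\sqrt{\max\{d,1/T\}}$, have bounded variances. By Dudley's bound their expected suprema are $O(\sqrt L)$. By Gaussian concentration these suprema exceed $L/2$ with probability at most $e^{-cL^2}$. Take a union bound over $m$. The second claim follows from Cauchy–Schwarz and $\mathbb E\|f\|_\infty^4\le CQ^4$.

2) This is the local nondeterminism argument of [20]. Rescale a fixed smooth bump to obtain $b$ with $b(x_0)=1$, supported in $\{d(x,x_0)<r\}$. Its squared Cameron–Martin norm is at most $C\sum_k|\hat b_k|^2(1+|k|)^3\le C'/r$. So there is a jointly Gaussian variable $\zeta$ with $\mathbb E\zeta S_m(x)=b(x)$ and $\mathbb E\zeta^2\le C'/r$. It is independent of the conditioning values, and Cauchy–Schwarz gives the claim.

3) By part 2, $f(x)-f(x')$ has covariance at least $c\,d(x,x')\mathbf I$. Bounding its density shows that its squared norm is below $c'M\,d(x,x')$ with probability at most $e^{-M}$, for small $c'$. Take a union bound over pairs in a grid of spacing about $e^{-2E}$, using $M/E\to\infty$. On $\{f\in\mathcal H\}$, rounding to the grid costs $O(Qe^{-E})=o(e^{-E/2})$. ∎

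The next lemma is the remainder estimate of Abel–Goncharov interpolation. Derivatives carry the operator norm of multilinear forms.

**Lemma 2.** *Let $\rho_0\le\dots\le\rho_{J-1}$, and let $\|D^J\Psi\|\le A$ on the closed ball $B(y,\rho_{J-1})$. Suppose that, for each $j<J$, $D^j\Psi$ vanishes at some point of $B(y,\rho_j)$. Then*
$$\|D^j\Psi\|\le A\prod_{l=j}^{J-1}2\rho_l\quad\text{on }B(y,\rho_j).$$

*Proof.* Use downward induction on $j$, integrating along the segment from the zero of $D^j\Psi$. ∎

## Appendix B: Proof of Theorem 1

We bound the mutual information by a covering argument in the manner of [21], and then apply rate-distortion theory.

*Step 1: Reduction to independent observations.* Lift the trajectory to $X_t\in\mathbb R^2$. Take $X_1$ to be a uniform point $U\in[0,1)^2$ plus an independent standard Gaussian, which is still uniform modulo 1. Reveal $U$ and the unwrapped GPS labels.

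Given these, $(X_t)$ is Gaussian. Its log-density is a sum of quadratic terms with bounded coefficients, each involving at most three consecutive positions. Its precision matrix therefore has bounded norm, and its covariance is at least $\varsigma^2\mathbf I$ for a constant $\varsigma>0$. So we may write $X_t=Z_t+\varsigma W_t$, where the $W_t$ are independent standard Gaussians, independent of $Z$ and of the revealed variables.

Reveal $Z$ too. All revealed variables are independent of $f$. Given them and $f$, the $y_t$ are independent with densities
$$p_f(y\mid Z_t)=\int\varphi(y-f(x))\,\nu(x-Z_t)\,dx .$$
Here $\varphi$ is the $\mathcal N(0,\sigma^2\mathbf I)$ density and $\nu\ge c$ is a fixed wrapped Gaussian density. The information in the data about $f$ is at most $\mathsf I:=I(f;y_1,\dots,y_T\mid Z)$.

*Step 2: A partition of $\mathcal H$.* Take nested square grids with sides
$$1/T\le\ell_0\le\dots\le\ell_{J-1}=\ell_*:=1/\lceil Q^5\rceil,$$
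and put
$$\Delta=\prod_{j<J}4Q\sqrt{\ell_j},\qquad D=\sum_{j<J}\ell_j^{-2}\binom{M+1+j}{j}.$$
First partition $\mathcal H$ by quantizing the values at the finest grid points into sets of diameter $\sqrt{\ell_0}$. The logarithm of the number of classes is $O(ML\ell_0^{-2})$. Fix a class and a representative $f^\circ$. Write $F(x)=(x,f(x))$ and $F^\circ(x)=(x,f^\circ(x))$.

For a coarsest cell $\Omega$, let $\mathcal B\subset\mathbb R^{M+2}$ be the unit ball about the value of $F^\circ$ at its lower left corner. Equip $C^J(\mathcal B)$ with the norm $\max_{j\le J}\sup\|D^j\Psi\|$. Let $\mathcal X$ be the subspace on which $D^j\Psi(F^\circ(x))=0$ at the lower left corner $x$ of every level-$j$ cell in $\Omega$, for every $j<J$. The codimensions $D_\Omega$ of these subspaces sum to at most $D$.

For $f$ in the class, let $\mathcal L_f\Psi$ be the average of $\Psi\circ F$ over $\Omega$. This functional has norm at most 1. By Lemma 2 with $\rho_j=2Q\sqrt{\ell_j}$, its restriction to $\mathcal X$ has norm at most $\Delta$. By Hahn–Banach, it is within $\Delta$ of the $D_\Omega$-dimensional annihilator of $\mathcal X$. The ball of radius 2 in that space is covered by $(5/\Delta)^{D_\Omega}$ balls of radius $\Delta$.

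Refining over all $\Omega$ gives a partition into $N_0$ classes, with
$$\log N_0\le CML\ell_0^{-2}+D\log(5/\Delta),$$
such that $\|\mathcal L_f-\mathcal L_g\|\le4\Delta$ for every $\Omega$ whenever $f,g$ share a class.

*Step 3: Divergence within a class.* Fix $z$. The weight of $\Omega$ in the mixture $p_f(\cdot\mid z)$ does not depend on $f$. By convexity, it suffices to compare the mixtures $p,q$ for $f,g$ conditioned on $x\in\Omega$.

Let $\bar g$ be the mean of $q$ and $\bar\varphi=\varphi(\cdot-\bar g)$. Since $g$ varies by $o(1)$ on $\Omega$, Jensen's inequality gives $q\ge\bar\varphi/2$, as in [19]. Hence
$$\mathrm{KL}(p\|q)\le2\int\frac{(p-q)^2}{\bar\varphi}=2\sup_{\|\chi\|_{L^2(\bar\varphi)}\le1}\Big(\int\chi\,(p-q)\Big)^2 .$$
For such $\chi$, the function $\Phi=\chi*\varphi$ is entire. Cauchy–Schwarz gives $|\Phi(\bar g+\zeta)|\le e^{|\zeta|^2/(2\sigma^2)}$ for $\zeta\in\mathbb C^M$.

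The last integral equals $(\mathcal L_f-\mathcal L_g)\Psi$, where $\Psi(x,y)$ is $\nu(x-z)\Phi(y)$ divided by the average of $\nu(\cdot-z)$ on $\Omega$. This function is bounded by a constant on the complex unit neighborhood of $\mathcal B$. Cauchy's estimate, with radius $1/j$ in each of $j$ directions, gives $\|D^j\Psi\|\le Cj^j$. Thus $\mathrm{KL}(p\|q)\le CJ^{2J}\Delta^2$.

Now condition on the class of $f$ and compare with a representative of that class. For $f\notin\mathcal H$, compare with the zero map and use Lemma 1. We obtain
$$\mathsf I\le CML\ell_0^{-2}+D\log(5/\Delta)+CTJ^{2J}\Delta^2. \tag{4}$$

*Step 4: Choice of grids.* In regime (1), take $J=\lceil(1+\varepsilon)K\rceil$ and $\ell_j=\ell_*\beta^{j-J+1}$. By (2), $J^{2J}\Delta^2=T^{-(1+\varepsilon)^2+o(1)}$. Also,
$$\binom{M+1+j}{j}\le\frac{(3M)^j}{j!}\le e^K\Big(\frac{3M}K\Big)^j,\qquad \frac{3M}K=\beta^{2+o(1)},\qquad K=o(E).$$
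So (4) gives $\mathsf I\le e^{(2+2\varepsilon+o(1))E}$.

For fixed $M$, take $J=\lceil L\rceil$ and all $\ell_j=\ell_*$. Then $J^J\Delta\le1/T$, $D=O_M(L^{M+12})$, and $\log(5/\Delta)=O_M(L\log L)$. Hence $\mathsf I\le L^{M+14}$ for large $T$.

*Step 5: Rate-distortion.* Round the translation in the optimal isometry to $T^{-1}\mathbb Z^2$, and reveal the result. This adds at most $\log(8T^2)$ nats. By Lemma 1, it gives an estimator whose MSE, with no further alignment, is at most $2\,\mathrm{MSE}(\hat f)+CQ^2/T$.

Let $N=\lceil\mathsf I+\log(8T^2)\rceil$. The $N$ lowest real Fourier coefficients of each beam form $MN$ independent Gaussians, each with variance at least $cN^{-3/2}$. The estimator has at most one nat per coefficient on average. The Gaussian rate-distortion bound gives
$$2\,\mathrm{MSE}(\hat f)+CQ^2/T\ge ce^{-2}N^{-1/2}.$$
Both claims follow, the first on letting $\varepsilon\downarrow0$. ∎

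## Appendix C: Proof of Proposition 1

The works [14], [15] bound the distance from a random rank-one tensor to a fixed subspace, after splitting the coordinates into groups. We need a version in which the subspace is revealed gradually and depends on the earlier factors.

**Lemma 3.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_J$ be $\sigma$-fields. Let $u_l\in\mathbb R^n$ be $\mathcal F_l$-measurable and, given $\mathcal F_{l-1}$, Gaussian with covariance at least $s_l^2\mathbf I$. For $0\le l<J$, let $V_l\subset(\mathbb R^n)^{\otimes J}$ be an $\mathcal F_l$-measurable subspace of dimension at most $N_l$. Suppose that $s_l>0$ and $N_l$ are deterministic and $\sum_ln^lN_l\le n^J/2$. Then, for $0<p<1$, with probability at least $1-Jp$,*
$$\operatorname{dist}\Big(u_1\otimes\dots\otimes u_J,\ \sum_lV_l\Big)\ge\frac12\prod_{l=1}^J\frac{ps_l}n .$$

*Proof.* Put $k_J=0$ and $k_{l-1}=N_{l-1}+nk_l$, so that $k_0\le n^J/2$. Put $\epsilon_0=1/2$ and $\epsilon_l=\epsilon_{l-1}ps_l/n$. Let $B_l$ be the event that some subspace $W$ of dimension at most $k_l$ has the following property: every tensor
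$$u_1\otimes\dots\otimes u_l\otimes \mathbf e_{\alpha_{l+1}}\otimes\dots\otimes \mathbf e_{\alpha_J}$$
is at distance less than $\epsilon_l$ from $W+V_0+\dots+V_{l-1}$. Here the $\mathbf e_\alpha$ are the coordinate vectors.

The event $B_0$ is empty. Indeed, the squared distances from an orthonormal basis to $W$ sum to the codimension of $W$, which is at least $n^J/2$. Failure of the lemma is the event $B_J$. So it suffices to show that $\mathbb P(B_l\mid\mathcal F_{l-1})>p$ implies $B_{l-1}$.

Given $\mathcal F_{l-1}$, the event $B_l$ has the form $\{u_l\in U\}$ with $U$ open. If its probability exceeds $p$, then $U$ lies in no slab of half-width $1.2ps_l$. Its symmetric convex hull therefore contains every $ps_l\mathbf e_\alpha$, and so does that of a finite subset $U'$. Choose $u^1,\dots,u^n\in U'$ with maximal absolute determinant. By Cramer's rule, each point of $U'$ is a combination of them with coefficients in $[-1,1]$. Hence each $\mathbf e_\alpha$ is a combination of them with absolute coefficients summing to at most $n/(ps_l)$.

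Let $W^r$ witness $B_l$ when $u_l=u^r$. Then $V_{l-1}+W^1+\dots+W^n$ witnesses $B_{l-1}$. ∎

Fix $I\le I_1$ and $x_0$. Write $A\lesssim B$ for $A\le T^{o(1)}B$, uniformly in these choices. By (2), this notation absorbs $Q^{O(K)}$, $e^{O(K^2)}$ and $\lambda^{o(K^2)}$.

*Step 1: A degree profile.* Let $\psi(t)=t^2$ for $t\le1$ and $\psi(t)=1+2\log t$ for $t\ge1$. Define
$$i_*=\lceil a^2K\rceil,\qquad\kappa_i=\lceil a^2K+aK\psi(i/i_*)\rceil,\qquad j_i=i+\kappa_i,$$
$$k=j_{i_*},\qquad G_i=\sum_{l=1}^il(\kappa_l-\kappa_{l-1}).$$
For integers $j\le j_I$, let $\iota(j)=\min\{i\ge1:j_i\ge j\}$. For $j>j_I$, let $\iota(j)=I$. Grouping equal values gives
$$\sum_{j=0}^{j_i}\iota(j)=\frac{i^2}2+G_i+O(K),\qquad1\le i\le I. \tag{5}$$

With $t=i/i_*$, summation by parts gives $G_i=aKi_*\Gamma(t)+O(K)$, where $\Gamma(t)=\int_0^tv\psi'(v)\,dv$. Explicitly, $\Gamma(t)=2t^3/3$ for $t\le1$ and $\Gamma(t)=2/3+2(t-1)$ for $t\ge1$. Since $a<0.04$,
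$$\Gamma(t)+\tfrac23-(1+2a)t\ge0.1\quad\text{for all }t\ge0.$$
As $k=aK(1+2a)+O(1)$, it follows for large $T$ that
$$G_i+G_{i_*}-ki\ge a^4K^2/2,\qquad0\le i\le K. \tag{6}$$
Also, (3) gives
$$\kappa_I+k\le(\varepsilon/8+o(1))K. \tag{7}$$

*Step 2: A polynomial with prescribed zeros.* Put $r_i=\beta^{i-I}$. Divide the area into the core $\mathcal A_0=\{d(x,x_0)\le r_0\}$ and the annuli
$$\mathcal A_i=\{r_{i-1}\le d(x,x_0)\le r_i\},\qquad 1\le i\le I.$$
For $1\le i\le I$ and $0\le j\le j_i$, fix a net $\mathcal N_{i,j}\subset\mathcal A_i$ of covering radius $r_0\beta^{j-\kappa_i}$, with at most $4\beta^{2(j_i-j)}$ points.

Let $n=\beta^2$, $q=\lceil K/\sqrt\Lambda\rceil$, and $J=j_I+1+q$. By (7), $J\le K$ for large $T$. Choose $J$ disjoint groups of $n$ beams, and write $y^{[l]}$ for the coordinates in group $l$. We seek
$$P(y)=\langle\Theta,\ y^{[1]}\otimes\dots\otimes y^{[J]}\rangle,\qquad|\Theta|=1,$$
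such that
$$D^jP(f(x))=0\quad\text{for all }i,\ j\le j_i,\ x\in\mathcal N_{i,j}. \tag{8}$$
One such equation is $\binom Jjn^j$ linear conditions on $\Theta$. Annulus $i$ therefore imposes at most $4\cdot2^Jn^{j_i}$ conditions. Let $V_{j_I-j_i}$ be the span of the tensors representing them, and let the other $V_l$ be zero. The dimension hypothesis of Lemma 3 holds, because $n^q\ge e^{(1-o(1))K\sqrt\Lambda}\ge8K2^K$.

Let $\mathcal F_l$ reveal groups $1,\dots,l$ everywhere, and all groups on $\{d(x,x_0)\ge r_{\iota(j_I-l)-1}\}$. Then $V_l$ is $\mathcal F_l$-measurable. By Lemma 1 and independence of the beams, $u_l=f^{[l]}(x_0)$ satisfies the hypothesis of Lemma 3 with $s_l^2=c\,r_{\iota(j_I-l+1)}/\beta$. Define
$$H=\prod_{j=0}^{j_I}\sqrt{r_{\iota(j)}},\qquad y_0=f(x_0).$$
Since $q=o(K)$, we have $\prod_ls_l=(c/\beta)^{J/2}r_1^{q/2}H\gtrsim H$.

Apply Lemma 3 with $p=e^{-3K}$. Take $\Theta$ along the component of $\bigotimes_lu_l$ orthogonal to $\sum_lV_l$. With probability at least $1-e^{-2K}$, this gives (8) together with
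$$|P(y_0)|\gtrsim H. \tag{9}$$

Since $\lceil\Lambda\rceil Kn\le M$, we can make $\lceil\Lambda\rceil$ independent attempts on disjoint sets of beams. All fail with probability at most $e^{-4E}$. There are at most $Ke^{2E}$ pairs $(I,x_0)$. Thus, with probability $1-O(e^{-E})$, every pair has a successful attempt and $f\in\mathcal H$. The rest of the construction is deterministic.

*Step 3: Bounds on the tube.* Let $\mathcal Z_i$ be the set of points within $Q^2\sqrt{r_1}$ of $f(\mathcal A_i)$. These zones cover the tube in (G2). On $\mathcal Z_i$, we have $|y-y_0|\le Q^3\sqrt{r_i}$. All derivatives of $P$ are $\lesssim1$ on $B(0,Q^4)$.

Apply Lemma 2 at $y_0$, with order $j_I+1$ and $\rho_j=Q\sqrt{r_{\iota(j)}}$. Since $r_I=1$, we obtain for every $j\le J$
$$\|D^jP(y_0)\|\lesssim H\prod_{0\le l<j}r_{\iota(l)}^{-1/2}. \tag{10}$$
So on $\mathcal Z_i$, the Taylor term of degree $j$ about $y_0$ is
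$$\lesssim H\lambda^{\sum_{0\le l<j}(i-\iota(l))}. \tag{11}$$

Next let $i\ge1$, $x\in\mathcal A_i$, and $|y-f(x)|\le Q^2\sqrt{r_1}$. Use the nets $\mathcal N_{i,j}$ for $j\le j_i$, and the nets $\mathcal N_{\iota(j),j}$ for $j_i<j\le j_I$. Lemma 2 applies at $y$ with
$$\rho_j=3Q^2\sqrt{r_0}\cdot\begin{cases}\lambda^{\max\{j-\kappa_i,1\}},&j\le j_i,\\ \lambda^{\iota(j)},&j>j_i.\end{cases}$$
The exponents in the first case sum to $i^2/2+O(K)$. When $y=f(x)$, we may replace $\max\{j-\kappa_i,1\}$ by $j-\kappa_i$, which lowers the sum by at least $\kappa_i^2/2$. By (5),
$$|P|\lesssim H\lambda^{-G_i}\ \text{ on }\mathcal Z_i,\qquad|P|\lesssim HT^{-a^4/2}\ \text{ on }f(\mathcal A_i),\ i\ge1. \tag{12}$$
The first bound also holds for $i=0$, by (11).

*Step 4: Approximate positivity.* If $I\le i_*$, let $\tilde P=P$. Otherwise, let $\tilde P$ be the Taylor polynomial of $P$ of degree $k$ about $y_0$. In the latter case, $\iota(l)\le i_*$ for $l\le k$ and $\iota(l)>i_*$ for $l>k$.

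Consider the terms with $j>k$ when $i\le i_*$, and the terms with $j\le k$ when $i>i_*$. For each of them, the exponent in (11) is at most
$$\sum_{l=0}^k(i-\iota(l))\le ki-G_{i_*}+O(K).$$
Thus, in both cases for $I$, we have on $\mathcal Z_i$
$$R:=\begin{cases}|P-\tilde P|,&i\le i_*,\\|\tilde P|,&i>i_*,\end{cases}\qquad R\lesssim H\lambda^{ki-G_{i_*}}.$$
By (6) and (12), $|P|R\lesssim H^2T^{-a^4/2}$ on every zone. Moreover,
$$-|P|R\le P\tilde P\le P^2+|P|R,\qquad\text{and}\qquad P\tilde P\ge P^2-|P|R\ \text{ on }\mathcal Z_0. \tag{13}$$

By (10), $|P(y)-P(y_0)|\lesssim tH$ whenever $|y-y_0|\le t\sqrt{r_0}$ and $t\le1$. Together with (9) and $f\in\mathcal H$, this shows that $|P(f(x))|\ge|P(y_0)|/2$ on a ball about $x_0$ of radius $T^{-o(1)}$. Hence (13) gives $\int(P\tilde P)(f(x))\,dx\gtrsim H^2$. Define
$$w=P\tilde P\Big/\!\int(P\tilde P)(f(x))\,dx .$$
Its degree is at most $2K$. Since $\eta<a^4/2$, (12) and (13) give both pointwise requirements of (G2).

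*Step 5: Size of the coefficients.* We have $\|P\|_1\le n^{J/2}\lesssim1$ and $\|\tilde P\|_1\lesssim Hr_0^{-k/2}$. For $I>i_*$, the second bound follows from (10), since re-expanding about the origin costs $Q^{O(K)}$. For $I\le i_*$, it follows from $H\ge r_0^{(k+1)/2}$. Finally,
$$H^{-1}=\lambda^{\sum_{i=1}^{I-1}(j_i+1)}\lesssim\lambda^{I^2/2+I\kappa_I}.$$
By (2) and (7),
$$\|w\|_1\lesssim\lambda^{I^2/2+I(\kappa_I+k)}\lesssim T^{(1-\varepsilon)^2/2+\varepsilon/8}\le T^{1/2-5\varepsilon/8}.$$
This proves (G2) for large $T$. Property (G1) follows from part 3 of Lemma 1, since $h\ge e^{-E}$. ∎

## Appendix D: Proof of Proposition 2

*Labels.* The position $x_t$ is uniform and independent of the velocity process. The displacement over $s$ slots is $\mathcal N(s\delta\bar v,D_s\mathbf I)$, where
$$D_s=\delta^2\sigma_v^2\sum_{i,j\le s}\gamma^{|i-j|}\asymp s,\qquad D_{2s}\ge2D_s.$$
Let $\theta=e^{-2\pi^2D_s}$. Averaging over this displacement multiplies the Fourier mode $k$ by $\theta^{|k|^2}$ and a phase. The constant mode cancels in $z_t$. Hence, for $f\in\mathcal H$,
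$$u_f(x)=\theta A_0\,e(x+s\delta\bar v)+O(Q\theta^2),\qquad A_0=2\int f(x)e(x)^{\mathsf T}dx.$$
Since $E\ll s\ll L$, we have $Q\theta=o(h)$ and $\theta=T^{-o(1)}$. The translation acts on $e$ by an orthogonal matrix, and $\|A_0\|\le4Q$.

The four columns of $A_0$ are independent Gaussians with covariance at least $c\mathbf I$. By a density bound, each is within distance 2 of the span of the others with probability at most $e^{-M}$. Outside these events, the least singular value is at least 1. Thus $u_f\in\mathcal U$ with the stated probability.

*Moments.* Condition on $f\in\mathcal H$. The identity $\mathbb E\,\mathrm{He}_\alpha(b+\sigma\xi)=b^\alpha$ shows that $\hat\mu$ is unbiased. Its summands have second moments at most $Q^{O(K)}=T^{o(1)}$. Their conditional means given the trajectory obey the same bound.

Given $(x_t,v_t)$, the law of $(x_{t+l},v_{t+l})$ is within $Ce^{-cl}(1+|v_t-\bar v|)$ of stationarity in total variation. Indeed, the Gaussian velocity converges at this rate. Given also $v_{t+l}$, the position is a wrapped Gaussian with variance at least $cl$ for large $l$.

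Summands more than $2s$ slots apart involve independent noise, so their covariances decay geometrically. Each coordinate of $\hat\mu$ therefore has variance at most $T^{-1+o(1)}$. There are $T^{o(1)}$ coordinates. By Chebyshev's inequality, the failure probability is at most $T^{-\varepsilon/4+o(1)}=o(e^{-E})$. ∎

## Appendix E: Proof of Proposition 3

Errors of size $Q^{O(1)}T^{-\eta}$ are $o(h)$. Also, $2\tau\|w\|_1\le2T^{-3\varepsilon/8}$ for every $w$ in (G2).

*Step 1: The images are close.* We show by induction on $I\le I_1$ that the Hausdorff distance between $f(\mathbb A)$ and $g(\mathbb A)$ is at most $Q^2\beta^{-I/2}$. This is trivial for $I=0$.

Let $r=\beta^{-I}$. Take a grid point $x_0$, its polynomial $w$ for $f$, and $y_0=f(x_0)$. By (G2), $\int|w(f)|\le1+2T^{-\eta}$ and
$$\int w(f)\,|f-y_0|^2\le(1+o(1))Q^2r.$$
Moment matching gives the same bound for $\int w(g)|g-y_0|^2$, as well as $\int w(g)=1+O(T^{-\eta})$.

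By the induction hypothesis, $g(\mathbb A)$ lies in the tube of (G2). So $w(g)\ge-T^{-\eta}$ everywhere. Let $\pi$ be the probability measure with density proportional to the positive part of $w(g)$. It differs from $w(g)\,dx$ by $O(T^{-\eta})$ in total variation, and hence
$$\int|g-y_0|^2d\pi\le2Q^2r. \tag{14}$$
Some $x'$ therefore satisfies $|g(x')-y_0|\le Q\sqrt{2r}$. Rounding to the grid shows that every point of $f(\mathbb A)$ is within $3Q\sqrt r\le Q^2\sqrt r$ of $g(\mathbb A)$. Exchanging $f$ and $g$ completes the induction.

*Step 2: The labels are linearly related.* Let $(\theta,A)$ and $(\theta',A')$ represent $u$ and $u'$. The conclusion is symmetric in the two pairs, so assume $\theta\le\theta'$.

Take $I=I_1$ in Step 1. By (14) and (G1) for $g$, we have $\int d(x,x')\,\pi(dx)\le9Q^2h$. Therefore
$$\int w(f)\,u=\theta\,[Ae(x_0)+O(Qh)],\qquad\int w(g)\,u'=\theta'[A'e(x')+O(Q^3h)].$$
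The left sides differ by at most $2T^{-3\varepsilon/8}=o(\theta'h)$.

Put $\rho=Q^3h=o(1)$ and $B=(\theta/\theta')A'^{+}A$, where the pseudoinverse $A'^+$ has norm at most 1. For any $x$, let $\omega(x)$ be the point $x'$ attached to a nearest grid point. We obtain
$$e(\omega(x))=Be(x)+O(\rho),\qquad|g(\omega(x))-f(x)|\le3Q\sqrt h. \tag{15}$$

*Step 3: The relation is an isometry.* Identify $\mathbb R^4$ with $\mathbb C^2$, and put $\zeta_j=e^{2\pi\mathrm ix^{(j)}}$. Each complex coordinate of $Be(x)$ has the form
$$a_1\zeta_1+b_1\bar\zeta_1+a_2\zeta_2+b_2\bar\zeta_2 .$$
By (15), its squared modulus is $1+O(\rho)$. Taking Fourier coefficients shows that the squared moduli of the four coefficients sum to $1+O(\rho)$, and that
$$a_1\bar b_1,\qquad a_1\bar a_2+b_2\bar b_1,\qquad a_1\bar b_2+a_2\bar b_1$$
are all $O(\rho)$. If $a_1$ is the largest coefficient, it follows that the other three are $O(\rho)$. The remaining cases are symmetric.

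Thus $d(\omega(x),\phi x)=O(\rho)$ for a map $\phi x=(\pm x^{(j)}+b,\ \pm x^{(j')}+b')$. By (15) and $g\in\mathcal H$,
$$|g(\phi x)-f(x)|\le3Q\sqrt h+CQ\sqrt\rho\le Q^3\sqrt h.$$
If $j=j'$, two points at distance $1/2$ have the same image under $\phi$. Their values under $f$ then differ by $o(1)$, which contradicts (G1). Hence $\phi\in\mathcal I$. ∎

## Appendix F: Proofs of Theorems 2 and 3

*Theorem 2.* By Propositions 1 and 2, with probability $1-O(e^{-E})$, the pair $(f,u_f)$ lies in $\mathcal G\times\mathcal U$ and Algorithm 1 returns a pair with moments within $2\tau$ of it. Proposition 3 bounds the squared uniform error by
$$Q^6h=e^{-(1-\varepsilon-o(1))E}.$$
Since $|\hat f|\le Q$ always, Lemma 1 shows that the exceptional event contributes $O(Q^2e^{-E})$ to the MSE. ∎

*Theorem 3.* Except with probability $O(e^{-E})=o(1/M)$, we have $f\in\mathcal H$, part 3 of Lemma 1 holds, and $\|\hat f\circ\phi-f\|_\infty\le M^{-2}$ for some $\phi\in\mathcal I$.

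Round $\phi^{-1}\hat x_t$ to a point $x''$ of the grid with spacing $1/\lceil Q^6\rceil$. This grid has $M^{O(1)}$ points, since $Q\le M^3$. Minimality of $\hat x_t$ gives $|y_t-f(x'')|\le\sigma|\xi_t|+3M^{-2}$. Unless $|\xi_t|>M$, which has probability at most $1/M$, it follows that
$$|y_t-f(x'')|^2\le\sigma^2|\xi_t|^2+1 .$$
For a fixed grid point $x''$, and given $f$ and $x_t$, the Chernoff bound shows that this inequality has probability at most
$$C\exp\{-|f(x'')-f(x_t)|^2/(8\sigma^2)\}.$$
Take a union bound over the grid points with $d(x'',x_t)\ge C'\log M/M$. By part 3 of Lemma 1, the total is $O(1/M)$ when $C'$ is large. Since $d\le1/2$, averaging over $t$ proves the theorem. ∎
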